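# Efficient Estimation of Ordinal Pattern Probabilities in Long-Range Dependent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time series whose increments are stationary and Gaussian with autocorrelations $L(k)k^{-D}$, $0<D<1/2$. Betken et al. proved that the symmetrized frequency of an ordinal pattern has an error of order $L(n)n^{-D}$ with a Rosenblatt limit. We show that this error can be estimated from the ups and downs of the series and removed. For every slowly varying $L$, this gives an ordinal estimator with a strictly faster rate and a Gaussian limit. Under a second order condition on $L$, we determine the length of the shortest equal-tailed confidence interval, including the constant. This length is asymptotically the same whether one observes only the signs of the increments or their values up to scale. We also obtain a $\sqrt n$-consistent, asymptotically normal ordinal estimator of the Hurst parameter beyond $H=3/4$.

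## 1. Introduction

Ordinal patterns record how consecutive observations are ordered and discard their sizes. They have been widely used since Bandt and Pompe (2002), in part because an unknown increasing distortion of the data leaves them unchanged. We ask how accurately their probabilities can be estimated under strong dependence, and whether discarding the sizes costs anything.

Let $S_h$ be the set of permutations of $\{0,\dots,h\}$. Write $\Pi(x_0,\dots,x_h)=\pi$ if $x_{\pi_0}>\dots>x_{\pi_h}$; ties will have probability zero. For a series $(\xi_t)$ with stationary increments, the parameter of interest is $p(\pi)=P(\Pi(\xi_0,\dots,\xi_h)=\pi)$. Let $\bar\pi$ be the orbit of $\pi$ under reversal of space and time. For centered Gaussian increments, Sinn and Keller (2011) improved the relative frequency of $\pi$ to
$$\hat p_n(\pi)=\frac1{n\,\#\bar\pi}\sum_{t=0}^{n-1}1_{\{\Pi(\xi_t,\dots,\xi_{t+h})\in\bar\pi\}}.$$

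Suppose that the increments have autocorrelations $r(k)=L(k)k^{-D}$ with $D<1/2$. Betken et al. (2021, Theorem 3.10) proved that $(\hat p_n(\pi)-p(\pi))/r(n)$ has a Rosenblatt limit. They deduced the rate $n^{2H-2}$ for the zero-crossing estimator of a Hurst parameter $H>3/4$. Nüßgen and Schnurr (2021) obtained Rosenblatt limits of the same order for bivariate series. Betken, Micali and Schmidt-Hieber (2025) treated relative frequencies for linear increments, at the rate $n^{-D/2}$. We know of no ordinal estimator of $p(\pi)$ in the literature with an error of smaller order than $r(n)$.

We construct such an estimator $\tilde p_n(\pi)$ from the signs of the increments. Theorem 3.2 gives the joint limit of $\hat p_n$ and $\tilde p_n$, with no additional assumption on the process. Its first marginal is the theorem of Betken et al. The second is Gaussian and arises on a smaller scale. If $L(k)=c+O(k^{-\beta})$ with $c>0$, the error falls from $n^{-D}$ to
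$$\psi_n=n^{-(D+\beta)/(1+2\beta)}.$$
For $D=0.2$ and $\beta=2$, the exponent improves from $0.2$ to $0.44$. Theorem 3.5 identifies the exact local minimax constant for equal-tailed confidence intervals and shows that the signs suffice to attain it. Both theorems rest on Proposition 5.5, which recovers sample autocorrelations of the unobserved increments from the signs, with an error of smaller order than their Gaussian second order fluctuation at large lags.

Several ideas come from earlier work. The Rosenblatt term is known to cancel in differences of sample autocovariances; see Hosking (1996) and, for growing lags, Wu, Huang and Zheng (2010). Expansions with several long memory terms appear in Ho and Hsing (1996). On the Rosenblatt scale, Lévy-Leduc et al. (2011) found that robust covariance estimators need not lose efficiency. Lower bounds by low frequency perturbation were used for the memory parameter by Giraitis, Robinson and Samarov (1997). The duality between linear estimators and least favorable pairs follows Donoho (1994) and Armstrong and Kolesár (2018).

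Section 2 collects notation and known facts. Section 3 states the results on pattern probabilities, and Section 4 treats the Hurst parameter. Proofs are given in Section 5.

## 2. Mathematical Framework

The increments $X_t=\xi_t-\xi_{t-1}$ form a stationary standard Gaussian sequence with
$$r(k)=EX_tX_{t+k}=L(k)k^{-D},\qquad k\ge1,\tag{2.1}$$
where $0<D<1$ and $L$ is slowly varying. Since $r(k)\to0$, the covariance matrix $\Sigma_h$ of $(X_1,\dots,X_h)$ is nonsingular. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem as in Bingham, Goldie and Teugels (1987). In particular,
$$\eta(x):=\sup\{|L(k')/L(k)-1|:\ x\le k\le k'\le2k\}$$
decreases to zero.

Let $G:\mathbb R^d\to\mathbb R$ be bounded and measurable, and let $W\sim\mathcal N(0,\Sigma)$. Then $P_G(\Sigma):=EG(W)$ is a smooth function of the positive definite matrix $\Sigma$. Put $\mathbf 1=(1,\dots,1)^t$ and $J=\mathbf 1\mathbf 1^t$, and let $\mathcal D$ denote differentiation in the direction $J$. The heat equation for the Gaussian density gives
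$$\mathcal D^jP_G(\Sigma)=2^{-j}\,\partial_\mu^{2j}EG(W+\mu\mathbf 1)\big|_{\mu=0}.\tag{2.2}$$

We write $H_m$ for the Hermite polynomials and ${:}W_{a_1}\cdots W_{a_m}{:}$ for Wick products. The latter are symmetric and multilinear, and ${:}X_t^m{:}=H_m(X_t)$. The covariance of two Wick products of order $m$ is the sum, over all bijections between their factors, of the products of covariances. The component of $G(W)$ in the $m$th Wiener chaos is
$$\sum_{a_1,\dots,a_m}c_{a_1\dots a_m}\,{:}W_{a_1}\cdots W_{a_m}{:},\qquad c_{a_1\dots a_m}=\frac1{m!}\,\partial_{a_1}\cdots\partial_{a_m}EG(W+y)\big|_{y=0}.\tag{2.3}$$

If $W,W'\sim\mathcal N(0,\Sigma)$ are jointly Gaussian and a square integrable $F$ has Hermite rank at least $m$, then
$$|\operatorname{Cov}(F(W),F(W'))|\le C\max_{a,b}|EW_aW_b'|^m\operatorname{Var}F(W).\tag{2.4}$$
Here $C$ depends only on $d$, $m$ and a lower bound for the eigenvalues of $\Sigma$. This is Lemma 1 of Arcones (1994), applied after standardization.

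Now let $D<1/2$. By Taqqu (1975),
$$\frac1{n\,r(n)}\sum_{t=1}^n(X_t^2-1)\xrightarrow{d}Z_D,\tag{2.5}$$
where $Z_D$ is a Rosenblatt variable with variance $2/((1-D)(1-2D))$. The Fourier transform of $|x|^{-D}$ is $C_D|\lambda|^{D-1}$, with $C_D=2\Gamma(1-D)\sin(\pi D/2)$. Our Gaussian limits are described by the functions
$$u_x(\lambda)=\pi^{-1/2}C_D(1-\cos x\lambda)|\lambda|^{D-1}$$
in $L^2(\mathbb R)$, whose norm and inner product we write as $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Spectral densities are normalized by $r(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\lambda}f(\lambda)\,d\lambda$.

## 3. Ordinal Patterns

In this section $h\ge2$ and $D<1/2$. Let $P_\pi(\Sigma)$ be the probability of the pattern $\pi$ when the $h$ increments have law $\mathcal N(0,\Sigma)$. Then $p(\pi)=P_\pi(\Sigma_h)$, and we put
$$\kappa_\pi=\mathcal DP_\pi(\Sigma_h).$$
In the notation of Betken et al., $\kappa_\pi=\frac12\sum_{j,k}\alpha_{j,k}$. Our normalizing constants differ from theirs and are derived below.

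### 3.1. An estimator based on ups and downs

Let $s=n^{-1}\sum_{t\le n}(X_t^2-1)$. Symmetric ordinal statistics behave roughly as if the autocorrelations were $(r(k)+s)/(1+s)$. This sequence tends to $s/(1+s)$, so extrapolation to infinite lag reveals $s$. For small $D$, the higher Hermite terms are also too large to ignore. We estimate them as nuisance parameters $w=(w_2,\dots,w_K)$.

Fix integers $K\ge1$ and $M$ with
$$(2K+2)D>1,\qquad M\ge\max(4,2K-1).\tag{3.1}$$
Put $P_G(\Sigma;w)=P_G(\Sigma)+\sum_{k=2}^Kw_k\mathcal D^kP_G(\Sigma)$. Let $T(x_1,\dots,x_m)$ be the symmetric Toeplitz matrix with first row $(1,x_1,\dots,x_m)$. With $G_j(y)=\prod_{i=1}^{2j}\operatorname{sgn}y_i$, define
$$Q_j(x;w)=P_{G_j}\big(T(x_1,\dots,x_{2j-1});w\big).$$
For $x\in\mathbb R^M$ near zero, let
$$\Psi(x,w)=\big(Q_1(x_1;w),\dots,Q_1(x_M;w),\,Q_2(x;w),\dots,Q_K(x;w)\big).$$
We show in Section 5.2 that $\Psi$ is a diffeomorphism on an open ball $\mathcal U$ around the origin. The ball depends only on $K$ and $M$.

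The empirical counterparts of the $Q_j$ are
$$\hat Q_j(k)=\frac1n\sum_{t=1}^nG_j(X_t,X_{t+k},\dots,X_{t+(2j-1)k}).$$

**Definition 3.1.** Given an integer lag $\ell$, the estimator $\tilde p_n(\pi)$ is computed as follows.

1. Let $(\hat x,\hat w)\in\mathcal U$ solve $\Psi(\hat x,\hat w)=\big(\hat Q_1(\ell),\dots,\hat Q_1(M\ell),\hat Q_2(\ell),\dots,\hat Q_K(\ell)\big)$.
2. For $1\le k<h$, let $\hat\rho(k)$ be the solution of $Q_1(\rho;\hat w)=\hat Q_1(k)$ nearest to $\sin(\frac\pi2\hat Q_1(k))$.
3. Put $\hat b=\mathcal A(\hat x_1,\hat x_2,\hat x_4)$, where $\mathcal A(x,y,z)=(xz-y^2)/(x-2y+z)$ is Aitken's extrapolation.
4. Put $\tilde r(k)=(\hat\rho(k)-\hat b)/(1-\hat b)$ and $\tilde p_n(\pi)=P_\pi\big(T(\tilde r(1),\dots,\tilde r(h-1))\big)$.

If a step is undefined, set $\tilde p_n(\pi)=0$.

The estimator depends only on the signs of the increments, so it is invariant under strictly increasing transformations of $(\xi_t)$. It uses $n+M\ell\sim n$ signs. When exactly $n$ are available, replacing $n$ by $n-M\ell$ changes none of the limits. For $D>1/4$ one may take $K=1$, and steps 1 and 2 then reduce to applying $y\mapsto\sin(\pi y/2)$.

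### 3.2. Joint limit distribution of $\hat p_n(\pi)$ and $\tilde p_n(\pi)$

**Theorem 3.2.** *Assume (2.1) with $D<1/2$, and (3.1). Let $\ell=\ell_n$ satisfy*
$$\ell\to\infty,\qquad \ell/n\to0,\qquad \eta(\ell)=O\big(\sqrt{\ell/n}\big),\tag{3.2}$$
*and put $\delta_n=r(\ell)\sqrt{\ell/n}$. Then $\delta_n=o(r(n))$ and $\tilde p_n(\pi)-p(\pi)=O_P(\delta_n)$. If moreover $\eta(\ell)=o(\sqrt{\ell/n})$, then, jointly for all $\pi\in S_h$,*
$$\left(\frac{\hat p_n(\pi)-p(\pi)}{r(n)},\ \frac{\tilde p_n(\pi)-p(\pi)}{\delta_n}\right)\xrightarrow{d}\kappa_\pi\,(Z_D,N).$$
*Here $N\sim\mathcal N(0,v_D)$ is independent of $Z_D$, and, with $q=2^{-D}$,*
$$v_D=(1-q)^{-4}\,\|q^2u_1-2qu_2+u_4\|^2>0.$$

Lags satisfying all these conditions exist for every $L$, for instance $\ell=\lceil\max(\sqrt n,\,n\eta(\sqrt n))\rceil$. If $L(k)=c+O(k^{-\beta})$ with $c>0$, then $\ell\asymp n^{1/(1+2\beta)}$ gives $\delta_n\asymp\psi_n$. Any $\ell=o(n)$ of larger order gives the centered normal limit.

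**Example 3.3.** For $h=2$, the arcsine law gives $\kappa_\pi=\frac1{2\pi}\sqrt{(1-r(1))/(1+r(1))}$ for the two monotone patterns. For the other four, $\kappa_\pi$ is $-1/2$ times this value. Thus all limits are nondegenerate.

**Remark 3.4.** By Proposition 5.5, $(\hat x_1-\hat b)/r(\ell)\to1$ and $\log_2\frac{\hat x_1-\hat x_2}{\hat x_2-\hat x_4}\to D$ in probability. Hence the normal limit can be studentized.

The integer $K$ can also be chosen from the signs. If $\bar\varepsilon_n$ is their mean, then $\bar\varepsilon_n/\sqrt{r(n)}$ has a nondegenerate normal limit (Betken et al. 2021, Example 3.6). Therefore $\hat D=-2\log|\bar\varepsilon_n|/\log n$ is consistent. With probability tending to one, $\lceil1/(2\hat D)\rceil$ takes one of at most two values, both admissible in (3.1). The leading terms in the proof do not depend on $K$ or $M$, so Theorem 3.2 holds for this choice.

### 3.3. Efficiency

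Fix $D<1/2$, $\beta,B>0$ and $\alpha\in(0,1/2)$. Let $z=\Phi^{-1}(1-\alpha)$ be the standard normal quantile.

We call $r_0(k)=L_0(k)k^{-D}$ a *reference model* if $L_0(k)=c_0+o(k^{-\beta})$ with $c_0>0$, and if $r_0$ has a spectral density $f_0$ that is bounded away from zero and satisfies $f_0(\lambda)\sim c_0C_D|\lambda|^{D-1}$ at the origin. Fractional Gaussian noise qualifies when $\beta<2$. The sequence $c_0k^{-D}$ with $c_0<1/2$ qualifies for every $\beta$.

Choose $k_0$ such that $|L_0(k)-c_0|<Bk^{-\beta}$ for $k\ge k_0$. Let $\mathcal C_n$ be the set of autocorrelation functions (2.1) for which there is a $c$ with
$$|L(k)-c|\le Bk^{-\beta}\quad(k\ge k_0),\qquad |c-c_0|+\max_{1\le k<h}|r(k)-r_0(k)|\le\frac1{\log n}.$$
For a class $\mathcal E$ of estimators based on $X_1,\dots,X_n$, let $y_n(\mathcal E)$ be the infimum of all $y$ for which some $\check p\in\mathcal E$ satisfies
$$P_r\big(\check p-p(\pi)>y\big)\le\alpha\quad\text{and}\quad P_r\big(\check p-p(\pi)<-y\big)\le\alpha\qquad\text{for all }r\in\mathcal C_n.$$
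This is the half-length of the shortest equal-tailed confidence interval of fixed length.

Let $\mathcal E_{\rm sign}$ consist of the functions of the signs. Let $\mathcal E_{\rm scale}$ consist of all estimators that are unchanged when the data are multiplied by a positive constant. Scale invariance prevents an estimator from exploiting the normalization $r(0)=1$. The class of all ordinal estimators lies between these two classes.

For a finitely supported $\nu:(0,\infty)\to\mathbb R$, put $|\nu|_\beta=\sum_x|\nu_x|x^{-D-\beta}$ and $u_\nu=\sum_x\nu_xu_x$. Define
$$\Lambda=\inf\Big\{B|\nu|_\beta+zc_0\|u_\nu\|:\ \sum_x\nu_x=1,\ \sum_x\nu_xx^{-D}=0\Big\}.\tag{3.3}$$

**Theorem 3.5.** *For every reference model we have $0<\Lambda<\infty$. For every $\pi\in S_h$, with $\kappa_\pi$ evaluated at $r_0$,*
$$\lim_{n\to\infty}\frac{y_n(\mathcal E_{\rm sign})}{\psi_n}=\lim_{n\to\infty}\frac{y_n(\mathcal E_{\rm scale})}{\psi_n}=|\kappa_\pi|\,\Lambda.$$

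The constant is approached by Definition 3.1 with a linear extrapolation in step 3. Its weights depend on the parameters of the class, including $D$. Aitken's extrapolation attains the rate without knowledge of $D$.

**Remark 3.6.** Every pattern of order $h\ge2$ has reference models with $\kappa_\pi\ne0$. Start from any reference model. As $t\to\infty$, $P_\pi(\Sigma_h+tJ)$ tends to $1/2$ if $\pi$ is monotone and to $0$ otherwise, whereas $0<P_\pi(\Sigma_h)<1/2$. So its derivative is nonzero at some $t>0$. By continuity, $(r_0(k)+te^{-|k|/m})/(1+t)$ has $\kappa_\pi\neq0$ for large $m$.

The lag in Theorem 3.2 depends on a bound for $\eta$. Some prior information of this kind is necessary.

**Proposition 3.7.** *Let $\pi\in S_h$, and let $\check p_n$ be any sequence of scale invariant estimators. There is a model (2.1), with $L$ converging to a positive constant, in which $n^D(\check p_n-p(\pi))$ does not tend to zero in probability.*

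## 4. Estimation of the Hurst parameter

Let $(\xi_t)$ be fractional Brownian motion with $H>1/2$. Then $D=2-2H$ and $r(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$. The ratio
$$\vartheta(H):=\frac{1-r(2)}{1-r(1)}=\frac94\cdot\frac{1-3^{-D}}{1-2^{-D}}-2$$
does not change when $r$ is replaced by $(r+s)/(1+s)$. Moreover $\vartheta'>0$, because $a/(e^{aD}-1)$ is strictly decreasing in $a>0$.

Fix $H_1\in(1/2,1)$, and choose $K,M$ satisfying (3.1) for $D=2-2H_1$. For $H\in(1/2,H_1]$ and $k\ge2$ we have $0<r(k)\le(k-1)^{2H_1-2}$. Hence there is a *fixed* $\ell$ such that $(r(\ell),\dots,r(M\ell),0)\in\mathcal U$ for all these $H$. Using steps 1 and 2 of Definition 3.1, put
$$\tilde H_n=\vartheta^{-1}\left(\frac{1-\hat\rho(2)}{1-\hat\rho(1)}\right),$$
and set $\tilde H_n=1/2$ if this is undefined.

**Theorem 4.1.** *For every $H\in(1/2,H_1]$ there is $\sigma_H^2<\infty$ such that $\sqrt n(\tilde H_n-H)\xrightarrow{d}\mathcal N(0,\sigma_H^2)$.*

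For $H>3/4$, this replaces the rate $n^{2H-2}$ of Betken et al. (2021, Theorem 4.1) by $n^{-1/2}$. Estimators based on second differences, such as that of Bardet and Surgailis (2011), also reach this rate. They are not invariant under increasing transformations of the series.

## 5. Proofs

Throughout, (2.1) and (3.1) hold, and $C$ denotes constants independent of $n$.

### 5.1. An expansion for even functions

Let $G:\mathbb R^d\to[-1,1]$ be measurable and even almost everywhere. Let $0\le\tau_1<\dots<\tau_d$ be integer lags, which may depend on $n$. Assume that the covariance matrix $\Sigma$ of $(X_{t+\tau_a})_{a\le d}$ has eigenvalues at least $\lambda_0>0$. Put
$$\bar G=\frac1n\sum_{t=1}^nG(X_{t+\tau_1},\dots,X_{t+\tau_d}),\qquad m_j=\frac{2^j}{(2j)!\,n}\sum_{t=1}^nH_{2j}(X_t),$$
so that $m_0=1$ and $m_1=s$. Put also
$$R(k)=\max_{a,b}|r(k+\tau_a-\tau_b)|,\qquad\Delta(k)=\max_{a,b}|r(k+\tau_a-\tau_b)-r(k)|.$$

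**Lemma 5.1.** *We have*
$$\bar G=\sum_{j=0}^Km_j\mathcal D^jP_G(\Sigma)+\sum_{j=1}^KU_j+Y+Y',$$
*where, with $C$ depending only on $d,K,\lambda_0$,*
$$EU_j^2\le\frac Cn\sum_{|k|<n}\Delta(k)^2R(k)^{2j-2},\quad EY^2\le\frac Cn\sum_{k\in\mathbb Z}|r(k)|^{2K+2},\quad EY'^2\le\frac{C\tau_d}{n^2}\sum_{|k|\le\tau_d}r(k)^2.$$
*With the coefficients from (2.3),*
$$U_1=-\frac1{2n}\sum_{a,b}c_{ab}\sum_{t=1}^n{:}(X_{t+\tau_a}-X_{t+\tau_b})^2{:}.\tag{5.1}$$

*Proof.* The odd chaos components vanish. Let $Y$ collect those of order at least $2K+2$. Its bound follows from (2.4).

Let $m=2j\le2K$. Differentiating the Gaussian density shows that the coefficients in (2.3) are bounded by $C$. Consider the polynomial
$$x_1\cdots x_m-\frac1m\sum_{i=1}^mx_i^m$$
in the variables $x_1$ and $y_i=x_i-x_1$. Its terms of degree zero and one in $y$ cancel. By multilinearity, each Wick product in (2.3) therefore equals an average of $m$ terms $H_m(X_{t+\tau_a})$ plus a fixed linear combination of Wick products with at least two factors of the form $X_{t+\tau_a}-X_{t+\tau_b}$.

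Let $U_j$ collect the time averages of the latter products. For $j=1$ this is (5.1). In the autocovariance of such a product at lag $k$, every bijection contributes two covariances bounded by $4\Delta(k)$ and $m-2$ covariances bounded by $4R(k)$. This gives the bound for $U_j$.

In the other terms, replace $\sum_tH_m(X_{t+\tau_a})$ by $\sum_tH_m(X_t)$, and let $Y'$ collect the errors. Each replacement involves two blocks of length $\tau_a$, whose variances are at most $m!\,\tau_d\sum_{|k|\le\tau_d}r(k)^2$. Finally, by (2.2), the coefficients of order $2j$ add up to $2^j\mathcal D^jP_G(\Sigma)/(2j)!$. ∎

**Lemma 5.2.** *There is a random vector $w=o_P(1)$, depending neither on $G$ nor on the lags, such that for scale invariant $G$,*
$$\sum_{j=0}^Km_j\mathcal D^jP_G(\Sigma)=P_G\Big(\frac{\Sigma+sJ}{1+s};w\Big)+o_P(n^{-1/2}).$$

*Proof.* Choose $D'$ with $1/(2K+2)<D'<\min(D,1/(2K))$. Since $|r(k)|\le C(1+|k|)^{-D'}$, we have $Em_j^2\le Cn^{-2jD'}$ for $j\le K$. On the event $|s|\le\lambda_0/(2d)$, Taylor's formula gives
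$$\mathcal D^jP_G(\Sigma)=\sum_{k=j}^K\frac{(-s)^{k-j}}{(k-j)!}\,\mathcal D^kP_G(\Sigma+sJ)+O(|s|^{K+1-j}).$$
After multiplication by $m_j$, the remainder is $O_P(n^{-(K+1)D'})=o_P(n^{-1/2})$. By scale invariance, $\mathcal D^kP_G$ is homogeneous of degree $-k$. So the coefficient of $\mathcal D^kP_G((\Sigma+sJ)/(1+s))$ is
$$w_k=(1+s)^{-k}\sum_{j=0}^km_j\frac{(-s)^{k-j}}{(k-j)!}.$$
Here $w_0=1$, $w_1=0$, and $w_k=o_P(1)$ for $k\ge2$. ∎

### 5.2. Limit theorems at large lags

In this subsection $D<1/2$ and (3.2) holds. Regular variation gives
$$n\delta_n^2=\ell r(\ell)^2\to\infty,\qquad r(n)=o(r(\ell)),\qquad\delta_n=o(r(n)).$$

Suppose that all lags are at most $M\ell$. For $|k|>3M\ell$, the numbers $|k+\tau_a-\tau_b|$ exceed $\ell$ and are within a factor two of $|k|$. Hence $\Delta(k)\le Cr(k)(\ell/|k|+\eta(\ell))$. By Karamata's theorem, for each fixed $A\ge3M$,
$$\sum_{A\ell<|k|<n}\Delta(k)^2\le\frac CA\,\ell r(\ell)^2+C\eta(\ell)^2nr(n)^2\le\Big(\frac CA+o(1)\Big)n\delta_n^2.\tag{5.2}$$
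For $|k|\le3M\ell$ we use $\Delta(k)\le2\sum_{a,b}|r(k+\tau_a-\tau_b)|$. Together, these bounds yield
$$\sum_{|k|<n}\Delta(k)^2=O(n\delta_n^2),\qquad\sum_{|k|<n}\Delta(k)\le C\ell r(\ell)+C\eta(\ell)nr(n)=o(n\delta_n).\tag{5.3}$$

**Lemma 5.3.** *If the lags are at most $M\ell$, then $Y$, $Y'$ and $U_2,\dots,U_K$ are $o_P(\delta_n)$. If the lags are fixed, then also $U_1=o_P(\delta_n)$.*

*Proof.* Lemma 5.1 gives $EY^2=O(1/n)$ and $EY'^2=O(\delta_n^2\ell/n)$. For each $\zeta>0$, the number of $k$ with $R(k)>\zeta$ is bounded in $n$. Thus (5.3) gives $EU_j^2\le C_\zeta/n+C\zeta^2\delta_n^2$ for $j\ge2$.

For fixed lags, $\Delta(k)=o(r(k))$. So $\sum_{|k|\le A\ell}\Delta(k)^2=o(n\delta_n^2)$ for every $A$. Now let $A\to\infty$ in (5.2). ∎

For $1\le i\le M$, define
$$V_i=-\frac1{2n}\sum_{t=1}^n{:}(X_{t+i\ell}-X_t)^2{:}.$$

**Lemma 5.4.** *The vector $(s/r(n),V_1/\delta_n,\dots,V_M/\delta_n)$ converges in distribution to $(Z_D,N_1,\dots,N_M)$. Here $(N_i)$ is centered Gaussian, independent of $Z_D$, and $EN_iN_j=\langle u_i,u_j\rangle$.*

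*Proof.* We use $\Delta$ for the lags $0,\ell,\dots,M\ell$. Put
$$\gamma_{ij}(k)=r(k+(j-i)\ell)-r(k-i\ell)-r(k+j\ell)+r(k).$$
Then $|\gamma_{ij}|\le3\Delta$, and
$$\frac{EV_iV_j}{\delta_n^2}=\frac1{2\ell}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\frac{\gamma_{ij}(k)^2}{r(\ell)^2}.$$
For $k/\ell\to x\notin\mathbb Z$, the ratio $\gamma_{ij}(k)/r(\ell)$ converges locally uniformly to
$$g_{ij}(x)=|x+j-i|^{-D}-|x-i|^{-D}-|x+j|^{-D}+|x|^{-D}.$$
By (5.2), the range $|k|>A\ell$ contributes at most $C/A+o(1)$. By Karamata's theorem, the remaining $k$ within distance $\zeta\ell$ of $\ell\mathbb Z$ contribute at most $C_A\zeta^{1-2D}+o(1)$. Therefore $EV_iV_j/\delta_n^2\to\frac12\int g_{ij}^2$. Since $|\hat g_{ij}|^2=4\pi u_iu_j$, Plancherel's formula identifies this limit as $\langle u_i,u_j\rangle$. Moreover,
$$|E\,sV_i|\le\frac1n\sum_{|k|<n}\Delta(k)^2=O(\delta_n^2)=o(r(n)\delta_n).$$

Write $s/r(n)$ and a fixed linear combination of the $V_i/\delta_n$ as centered quadratic forms in one standard normal vector, with symmetric matrices $\mathsf A$ and $\mathsf B$. Their Hilbert–Schmidt norms are bounded, and we have just shown that $\operatorname{tr}\mathsf{AB}\to0$. By (5.3),
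$$\|\mathsf B\|_{\rm op}\le\frac C{n\delta_n}\sum_i\sum_{|k|<n}|\gamma_{ii}(k)|\to0.$$

The $m$th cumulant of the form with matrix $a\mathsf A+\mathsf B$ is $2^{m-1}(m-1)!\operatorname{tr}(a\mathsf A+\mathsf B)^m$. For $m\ge3$, every product containing $\mathsf B$ has trace $O(\|\mathsf B\|_{\rm op})$. In (2.5) all moments converge, by hypercontractivity. Hence the cumulants converge to those of $aZ_D$ plus an independent normal variable. This law is determined by its moments. ∎

Next we verify that $\Psi$ is invertible near the origin. We have $\Psi(0)=0$ and $Q_1(x;0)=\frac2\pi\arcsin x$. Let $j\ge2$ and $W\sim\mathcal N(0,I)$. Then $E[G_j(W)W_aW_b]=0$, so $\partial_xQ_j(0;0)=0$. By (2.2),
$$\partial_{w_k}Q_j(0;0)=2^{-k}\,\partial_\mu^{2k}(2\Phi(\mu)-1)^{2j}\big|_{\mu=0}.$$
This vanishes for $k<j$ and equals $(2j)!\,\pi^{-j}$ for $k=j$. Thus $\Psi'(0)$ is triangular with nonzero diagonal, and
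$$\Psi'(0)(x,0)=(\tfrac2\pi x,0).\tag{5.4}$$
The inverse function theorem provides the ball $\mathcal U$.

**Proposition 5.5.** *With probability tending to one, $\hat x$ and $\hat\rho$ are defined, and*
$$(1+s)\hat x_i-s=r(i\ell)+V_i+o_P(\delta_n),\qquad(1+s)\hat\rho(k)-s=r(k)+o_P(\delta_n).\tag{5.5}$$
*If step 3 uses any statistic $\hat b$ for which $b:=(1+s)\hat b-s=O_P(\delta_n)$, then*
$$\tilde p_n(\pi)-p(\pi)=-\kappa_\pi b+o_P(\delta_n).\tag{5.6}$$

*Proof.* Put $r^*(k)=(r(k)+s)/(1+s)$ and $x_i^*=r^*(i\ell)$. We apply Lemmas 5.1–5.3 to the statistics in step 1, whose covariance matrices tend to the identity.

At the identity, $EG_j(W+y)=\prod_a(2\Phi(y_a)-1)$. So in (5.1) we have $c_{12}=c_{21}\to1/\pi$ for $G_1$, while all $c_{ab}\to0$ for $G_j$ with $j\ge2$. For $a\ne b$, the factor multiplying $c_{ab}$ has the law of some $V_i$ and is $O_P(\delta_n)$. Consequently the observed vector in step 1 equals
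$$\Psi(x^*,w)+(\tfrac2\pi V,0)+o_P(\delta_n).$$
Since $(x^*,w)=o_P(1)$ and $\Psi^{-1}$ is continuously differentiable, (5.4) gives
$$\hat x=x^*+V+o_P(\delta_n),\qquad\hat w=w+o_P(\delta_n).$$

For fixed $k$, the same lemmas give
$$\hat Q_1(k)=Q_1(r^*(k);w)+o_P(\delta_n)=Q_1(r^*(k);\hat w)+o_P(\delta_n).$$
Let $I\subset(-1,1)$ be a compact interval with $r(k)$ in its interior. With probability tending to one, $Q_1(\cdot\,;\hat w)$ has derivative at least $1/\pi$ on $I$. The equation in step 2 then has exactly one solution in $I$, and this solution is $r^*(k)+o_P(\delta_n)$. It is the one selected, because $\sin(\frac\pi2\hat Q_1(k))\to r(k)$ in probability. This proves (5.5).

It follows that $T(\tilde r(1),\dots,\tilde r(h-1))=(\Sigma_h-bJ)/(1-b)+o_P(\delta_n)$. Since $P_\pi$ is smooth and homogeneous of degree zero, we obtain (5.6). ∎

*Proof of Theorem 3.2.* The map $\mathcal A$ commutes with affine maps applied to all three arguments. Hence $b=r(\ell)\mathcal A(t_1,t_2,t_4)$, where by (5.5)
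$$t_i=i^{-D}+O(\eta(\ell))+V_i/r(\ell)+o_P\big(\sqrt{\ell/n}\big).$$
At $(1,q,q^2)$, the map $\mathcal A$ vanishes and has gradient $(q^2,-2q,1)/(1-q)^2$. Therefore
$$b=\frac{q^2V_1-2qV_2+V_4}{(1-q)^2}+O\big(r(\ell)\eta(\ell)\big)+o_P(\delta_n).$$

The estimator $\hat p_n(\pi)$ is an average $\bar G$ with fixed lags and an even $G$. By space and time symmetry, $P_G=P_\pi$ on Toeplitz matrices, so $\mathcal DP_G(\Sigma_h)=\kappa_\pi$. For $j\ge2$ we have $Em_j^2\le Cn^{-1}\sum_{|k|<n}r(k)^4=o(r(n)^2)$. Lemmas 5.1 and 5.3 now give
$$\hat p_n(\pi)-p(\pi)=\kappa_\pi s+o_P(r(n)).$$
The theorem follows from (5.6) and Lemma 5.4. ∎

### 5.3. Efficiency bounds

Let $\Gamma_n(f)$ be the $n\times n$ Toeplitz matrix with symbol $f$, and let $F_n[f]$ be the $n$th Fejér mean of $f$. The Fejér kernel is bounded by $C\min(n,1/(n\lambda^2))$. Hence
$$F_n[\,|\cdot|^\gamma](\lambda)\le|\lambda|^\gamma+C_\gamma n^{-\gamma},\qquad 0<\gamma<1,\ |\lambda|\le\pi.\tag{5.7}$$

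**Lemma 5.6.** *Let $f$ be a spectral density bounded away from zero, and let $g$ be real and even with $g/f$ bounded. Then $\mathsf A=\Gamma_n(f)^{-1/2}\Gamma_n(g)\Gamma_n(f)^{-1/2}$ satisfies*
$$\|\mathsf A\|_{\rm op}\le\sup|g/f|,\qquad\operatorname{tr}\mathsf A^2\le\frac n{2\pi}\int_{-\pi}^\pi\frac{g^2}f\,F_n[1/f]\,d\lambda.$$

*Proof.* In $L^2(f\,d\lambda/2\pi)$, let $\mathsf M$ be multiplication by $g/f$, and let $\mathsf P$ be the projection onto the span of $e^{ik\lambda}$, $1\le k\le n$. Then $\mathsf A$ represents $\mathsf{PMP}$ in an orthonormal basis. This gives the first bound, and also
$$\operatorname{tr}\mathsf A^2\le\operatorname{tr}\mathsf{PM}^2\mathsf P=\operatorname{tr}\big(\Gamma_n(f)^{-1}\Gamma_n(g^2/f)\big).$$
For vectors $x,y$ with trigonometric polynomials $\hat x,\hat y$, we have $2\operatorname{Re}(\hat x\bar{\hat y})-f|\hat y|^2\le|\hat x|^2/f$. Integrating and maximizing over $y$ shows that $\Gamma_n(f)^{-1}\le\Gamma_n(1/f)$. Finally, $\operatorname{tr}(\Gamma_n(u)\Gamma_n(v))=\frac n{2\pi}\int vF_n[u]$. ∎

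*Proof of Theorem 3.5.* The constraints in (3.3) can be met on any two points, so $\Lambda<\infty$. We have $1-e^{-x}=\langle u_x,\phi\rangle$ for a multiple $\phi$ of $|\lambda|^{1-D}/(1+\lambda^2)\in L^2$. Every admissible $\nu$ therefore satisfies
$$1=\sum_x\nu_xe^{-x}+\langle u_\nu,\phi\rangle\le C(|\nu|_\beta+\|u_\nu\|),$$
so $\Lambda>0$.

Put $\ell_*=n^{1/(1+2\beta)}$, so that $\psi_n=\ell_*^{-D-\beta}=\ell_*^{1/2-D}n^{-1/2}$. Since $\mathcal E_{\rm sign}\subset\mathcal E_{\rm scale}$, it suffices to bound $y_n(\mathcal E_{\rm sign})$ from above and $y_n(\mathcal E_{\rm scale})$ from below.

*Step 1: the upper bound.* In (3.3) we may restrict to rational support points, by moving the points slightly and adjusting two weights. So let $\nu$ be admissible and supported in $\{1/m,\dots,M/m\}$, with $M$ satisfying (3.1). Use Definition 3.1 with $\ell=\lfloor\ell_*/m\rfloor$ and $\hat b=\sum_i\nu_{i/m}\hat x_i$.

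Take any sequence $r=r_n\in\mathcal C_n$. Then $c\to c_0$, the matrices $\Sigma_h$ converge to that of $r_0$, and $L(k)/c\to1$ uniformly in $n$. Also $\eta(\ell)=O(\ell^{-\beta})$, so (3.2) holds. All estimates on $r$ in Sections 5.1 and 5.2 are therefore uniform along the sequence. Hence Proposition 5.5 and the convergence of $V/\delta_n$, which does not use (2.5), remain valid. We obtain
$$\tilde p_n(\pi)-p(\pi)=-\kappa_\pi\sum_i\nu_{i/m}\big(r(i\ell)+V_i\big)+o_P(\psi_n).$$

Because $\nu$ annihilates $x^{-D}$,
$$\Big|\sum_i\nu_{i/m}r(i\ell)\Big|\le(B|\nu|_\beta+o(1))\psi_n.$$
Because $\langle u_{mx},u_{my}\rangle=m^{1-2D}\langle u_x,u_y\rangle$,
$$\psi_n^{-1}\sum_i\nu_{i/m}V_i\xrightarrow{d}\mathcal N(0,c_0^2\|u_\nu\|^2).$$
Let $y>|\kappa_\pi|(B|\nu|_\beta+zc_0\|u_\nu\|)$. Then both tail probabilities at $y\psi_n$ have upper limit less than $\alpha$. The sequence $r_n$ was arbitrary, so $\limsup y_n(\mathcal E_{\rm sign})/\psi_n\le|\kappa_\pi|\Lambda$.

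*Step 2: a least favorable perturbation.* Give the space of pairs $(\nu,u)$, with $\nu$ finitely supported and $u\in L^2$ even, the norm $B|\nu|_\beta+zc_0\|u\|$. On the subspace $\{(\nu,u_\nu):\sum\nu_xx^{-D}=0\}$, the functional $\Lambda\sum\nu_x$ has norm at most one. By the Hahn–Banach theorem it extends to
$$(\nu,u)\mapsto\sum_x\nu_xd(x)+\langle u,\phi\rangle,\qquad |d(x)|\le Bx^{-D-\beta},\quad\|\phi\|\le zc_0,$$
with $\phi$ even. Put $\omega(x)=\Lambda-\langle u_x,\phi\rangle$, a continuous even function. Every $\nu$ that annihilates $x^{-D}$ annihilates $\omega-d$. So $\omega-d$ is a multiple of $x^{-D}$ on $(0,\infty)$. In particular, $|\omega(x)|\le Cx^{-D}$.

We now smooth $\omega$. Fix $\theta\in(0,1)$, and let $\chi$ be a smooth probability density supported close to $1$. Replace $\omega$ and $\phi$ by
$$\theta\int\omega(tx)\chi(t)\,dt\qquad\text{and}\qquad\theta\int t^{-D}\phi(\lambda/t)\chi(t)\,dt.$$
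If the support is close enough to $1$, there are $a\in\mathbb R$ and $B'<B$ such that
$$\omega(x)=\theta\Lambda-\langle u_x,\phi\rangle,\qquad\|\phi\|<zc_0,\qquad|\omega(x)-ax^{-D}|\le B'x^{-D-\beta}\quad(x>0).\tag{5.8}$$
By the Cauchy–Schwarz inequality, $|\lambda|^{1/2}\phi(\lambda)\to0$ as $|\lambda|\to\infty$. Substituting $y=tx$ and differentiating $\chi$ gives $|\omega'(x)|\le Cx^{-D-1}$.

Splitting at $1/|\lambda|$ and integrating by parts, we find $|\int_0^y\omega(x)\cos\lambda x\,dx|\le C|\lambda|^{D-1}$ uniformly in $y$. So the distributional Fourier transform $\hat\omega$ is a function bounded by $C|\lambda|^{D-1}$. Testing the first identity in (5.8) against Schwartz functions with integral zero shows that
$$\hat\omega(\lambda)=2\sqrt\pi\,C_D|\lambda|^{D-1}\phi(\lambda).$$
Thus $\phi$ is bounded and $\hat\omega$ is integrable.

*Step 3: two models.* The sequence $\psi_n\omega(k/\ell_*)$ has symbol $g_0+g_1$ on $[-\pi,\pi]$, where
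$$g_0(\lambda)=\psi_n\ell_*\hat\omega(\ell_*\lambda),\qquad g_1(\lambda)=\psi_n\ell_*\sum_{j\ne0}\hat\omega(\ell_*(\lambda+2\pi j)).$$
Since $1/f_0\le C|\lambda|^{1-D}$, we have $\sup|g_0/f_0|=O(\ell_*^{-\beta})$. Since $\hat\omega(\mu)=o(|\mu|^{D-3/2})$ at infinity and $D<1/2$, we have $\sup|g_1|=o(n^{-1/2})$. For large $n$, the sequences
$$\gamma_\pm(k)=r_0(k)\pm\psi_n\omega(k/\ell_*)$$
are therefore autocovariance functions.

By (5.8),
$$|k^D\gamma_\pm(k)-(c_0\pm a\ell_*^{-\beta})|\le|L_0(k)-c_0|+B'k^{-\beta}.$$
For $k$ beyond some fixed $k_1$, the right side is at most $\frac12(B+B')k^{-\beta}$. For $k_0\le k\le k_1$, the left side tends to $|L_0(k)-c_0|<Bk^{-\beta}$. Hence $\gamma_\pm/\gamma_\pm(0)\in\mathcal C_n$ for large $n$. This normalization affects neither the pattern probabilities $p_\pm$ nor the law of a scale invariant estimator. By continuity of $\omega$ at zero,
$$p_+-p_-=(2\theta\Lambda\kappa_\pi+o(1))\psi_n.\tag{5.9}$$

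*Step 4: testing.* Let $\mathsf A_0,\mathsf A_1$ be the matrices of Lemma 5.6 for $f=f_0$ and $g=g_0,g_1$. Both operator norms tend to zero, and $\operatorname{tr}\mathsf A_1^2\le n\|\mathsf A_1\|_{\rm op}^2\to0$. The substitution $\mu=\ell_*\lambda$ gives
$$\operatorname{tr}\mathsf A_0^2\le\frac1{2\pi}\int_{|\mu|\le\pi\ell_*}\hat\omega(\mu)^2\cdot\frac{\ell_*^{1-D}}{f_0(\mu/\ell_*)}\cdot\ell_*^{1-D}F_n[1/f_0](\mu/\ell_*)\,d\mu.$$
For each $\zeta>0$,
$$1/f_0(\lambda)\le(1+\zeta)|\lambda|^{1-D}/(c_0C_D)+C_\zeta|\lambda|^{1-D/2}.$$
By (5.7) and $\ell_*=o(n)$, each of the last two factors in the integrand has upper limit at most $|\mu|^{1-D}/(c_0C_D)$. The integrand is dominated by the integrable function $C\phi(\mu)^2(1+|\mu|^{D-1})$. Hence the eigenvalues $a_i$ of $\mathsf A_0+\mathsf A_1$ satisfy
$$\max_i|a_i|\to0,\qquad\limsup\sum_ia_i^2\le2\|\phi\|^2/c_0^2<2z^2.$$

In suitable coordinates, the two laws of $(X_1,\dots,X_n)$ are $\bigotimes_i\mathcal N(0,1\pm a_i)$. Their log-likelihood ratio is
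$$\sum_i\Big(\frac{a_i\,x_i^2}{1-a_i^2}-\frac12\log\frac{1+a_i}{1-a_i}\Big).$$
Consider a subsequence on which $\sum a_i^2\to2\tau^2$, so that $0\le\tau<z$. By Lindeberg's theorem, the log-likelihood ratio converges to $\mathcal N(\pm2\tau^2,4\tau^2)$ under the two laws. By the Neyman–Pearson lemma, the smallest sum of error probabilities of a test tends to $2\Phi(-\tau)>2\alpha$.

An estimator satisfying the two tail conditions with $y<|p_+-p_-|/2$ would give a test with both errors at most $\alpha$, by comparison with $(p_++p_-)/2$. This is impossible for large $n$. By (5.9), $\liminf y_n(\mathcal E_{\rm scale})/\psi_n\ge\theta|\kappa_\pi|\Lambda$. Now let $\theta\to1$. ∎

*Proof of Proposition 3.7.* Suppose that $n^D(\check p_n-p(\pi))\to0$ in probability in all such models. By scale invariance we may work with unnormalized autocovariances. Take a reference model $\gamma_0$ with $\kappa_\pi\ne0$, as in Remark 3.6. Choose $\kappa,\zeta_0>0$ such that $|\mathcal DP_\pi|\ge2\kappa$ within entrywise distance $\zeta_0$ of its matrix $\Sigma_h$. We construct inductively
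$$\gamma_i(k)=\gamma_{i-1}(k)+n_i^{-D}e^{-|k|/(\theta_in_i)}.$$
Each $\gamma_i$ has spectral density at least $f_0$.

For $1/n\le\theta\le1$, the sequence $n^{-D}e^{-|k|/(\theta n)}$ has a spectral density at most $Cn^{-D}\theta n/(1+\theta^2n^2\lambda^2)$. For any $f\ge f_0$, Lemma 5.6 and (5.7) give
$$\|\mathsf A\|_{\rm op}\le C\theta^D,\qquad\operatorname{tr}\mathsf A^2\le C\theta^{2D-1}.$$
Fix $\theta_i\in(0,1)$ with $C\theta_i^D\le2^{-i}$. For $\theta=\theta_i$, the likelihood ratio of the perturbed law has second moment $\det(I-\mathsf A^2)^{-1/2}\le\exp(\operatorname{tr}\mathsf A^2)$, which is bounded in $n$.

Thus $\check p_n$ remains within $o_P(n^{-D})$ of the pattern probability of $\gamma_{i-1}$ under the perturbed law. The perturbation moves that probability by at least $(2\kappa+o(1))n^{-D}$. So for all large $n_i$,
$$P\big(|\check p_{n_i}-p(\pi)|>\kappa n_i^{-D}\big)>1/2\tag{5.10}$$
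in the model $\gamma_i$. The law of $n_i$ observations depends continuously on the covariances in total variation. Hence (5.10) persists within some uniform distance $\zeta_i>0$ of $\gamma_i$.

At stage $i$ we also require $n_i^{-D}\le2^{-i}\min_{j<i}\zeta_j$. Then $\gamma=\lim\gamma_i$ satisfies (5.10) for every $i$. The $i$th perturbation, multiplied by $k^D$, is bounded by $\theta_i^D$ and tends to zero as $k\to\infty$. By dominated convergence $k^D\gamma(k)\to c_0$, a contradiction. ∎

### 5.4. Proof of Theorem 4.1

All lags are now fixed, and $\Delta(k)=O(|k|^{-1-D})$ is summable. By Lemmas 5.1 and 5.2, each statistic in steps 1 and 2 differs from the corresponding $Q_j$, evaluated at $r^*=(r+s)/(1+s)$ and $w$, by
$$U_1+\dots+U_K+Y+o_P(n^{-1/2})=O_P(n^{-1/2}).$$
We linearize as in Proposition 5.5, now at $(r(\ell),\dots,r(M\ell),0)\in\mathcal U$. Since $(1-r^*(2))/(1-r^*(1))=\vartheta(H)$, this yields
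$$\sqrt n(\tilde H_n-H)=n^{-1/2}\sum_{t=1}^n\Xi_t+o_P(1).$$
Here $\Xi_t$ is a fixed, even, centered, square integrable function of a finite window starting at $t$. Its chaos components of order at most $2K$ are finite sums of Wick products containing a factor $X_{t+a}-X_{t+b}$.

We apply Theorem 6.3.1 of Nourdin and Peccati (2012). It gives asymptotic normality provided that the variance of each chaos component converges, the total variance beyond order $m$ tends to zero uniformly in $n$ as $m\to\infty$, and all nontrivial contractions of each kernel with itself tend to zero.

The first condition holds because the autocovariances of each component are $O(\Delta(k))$ or $O(R(k)^{2K+2})$, hence summable. The second follows from (2.4) with rank $2K+2$.

For orders $m>2K$, the component is zero or satisfies $\sum|r(k)|^m<\infty$. It is then asymptotically normal by Arcones (1994, Theorem 4). By Nualart and Peccati (2005), this is equivalent to the contraction condition.

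For $m\le2K$, a squared contraction norm is a finite sum of terms $n^{-2}\sum_{t_1,\dots,t_4}(\text{product of covariances})$. The covariances lie on the edges of the cycle $t_1t_2t_3t_4$, and each edge carries at least one. Every vertex has a difference factor, so it meets an edge carrying a covariance bounded by $C\Delta$. A set of edges that covers all vertices of a four-cycle contains two opposite edges. Each term is therefore at most
$$\frac C{n^2}\sum_{t_1,\dots,t_4}\Delta(t_1-t_2)R(t_2-t_3)\Delta(t_3-t_4)\le\frac Cn\sum_{|k|<n}R(k)\to0.\qquad∎$$
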